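# Recognizing Discontiguous Entities of Bounded Overlap without Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypergraph of Muis and Lu (2016) encodes overlapping, discontiguous entities in linear size, but its outputs are ambiguous and its normalization term counts spurious structures. This paper studies the cost of removing both defects, among hypergraphs that read each entity word by word along a path and encode each entity set at most once. Let entities have at most $k$ components, for a fixed $k\ge2$. To cover all sets of at most $m$ entities in $n$ words, the optimal size is $\Theta(nm\log 2m)$ when $n$ is large in terms of $m$. To cover all sets in which at most $d$ entities span any one word, size $O(d\log 2d\cdot n\log n)$ suffices. This is optimal up to a factor $O(\log\log d)$ when $d\ge4$ and $n$ is large in terms of $d$. For contiguous entities the optimum is $\Theta(dn\log(2n/d))$ for all $d\le n$.

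## 1 Introduction

Named entity recognition is easiest when entities are disjoint intervals of words. Clinical text often breaks this pattern: a disorder mention can have several components, and other mentions can share its words or lie in its gaps. Muis and Lu (2016) handled such text with two hypergraph models, SHARED and SPLIT, and proved that they are less ambiguous than a linear-chain model with seven tags.

> [**pain**]₁ and [**numbness**]₂ in [**arm**]₁ and [**leg**]₂ respectively

*Figure 1: Two discontiguous entities whose paths meet in both SHARED and SPLIT.*

Two difficulties remain. In Figure 1, both entities pass through the same node at the word *in*. The encoding therefore cannot be told apart from that of *pain … leg* and *numbness … arm*. Moreover, the inside algorithm expands this node once for each parent, possibly in different ways, and so sums over structures that encode nothing.

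Both difficulties disappear if every node remembers the whole prefix of its entity. This takes size $\Theta(n^{2k})$ for $n$ words and $k$ components, and it provides for sentences in which all possible entities occur at once. We ask what is needed when only a few entities occur, or only a few overlap. We call a hypergraph *faithful* if it has no spurious structures and its outputs correspond one-to-one to the entity sets it represents. The contributions are as follows:

- We construct a faithful hypergraph, the INTERVAL model, whose size is linear in $n$ for a bounded number of entities and $O(n\log n)$ for bounded overlap. The entities may have any length and any number of components.
- We prove the lower bounds in Table 1 for all faithful hypergraphs that read an entity word by word along a path.
- We show that $\Omega(n\log n)$ is still necessary for overlap two when a path may carry many entities, as it does in a linear-chain model.

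| Sets to be covered | Contiguous entities | At most $k$ components, fixed $k\ge2$ |
|---|---|---|
| At most $m$ entities | $\Theta(nm)$ | $\Theta(nm\log m)$ |
| At most $d$ entities span any word | $\Theta(dn\log\frac{2n}{d})$ | $O(d\log d\cdot n\log n)$ and $\Omega\big(\frac{d\log d}{\log\log d}\,n\log n\big)$ |

*Table 1: Minimum size of a faithful mention hypergraph, for $m,d\ge4$. The contiguous bounds assume $2m\le n$ and $d\le n$. The lower bounds in the last column assume that $n$ is large in terms of $m$ or $d$.*

## 2 Related Work

Lu and Roth (2015) introduced mention hypergraphs for overlapping entities, and Muis and Lu (2016) added nodes for gaps. Muis and Lu (2017) identified the spurious structures. Their multigraph representation removes these structures but keeps the ambiguity.

The closest work is the segmental hypergraph of Wang and Lu (2018), which removes both defects for contiguous entities. It allows arbitrary overlap and has quadratic size unless entity length is capped. Our model limits overlap instead of length, and it allows gaps. We know of no earlier superlinear lower bound for this family of models under bounded overlap.

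Corro (2024) gave a sound linear-time tagging scheme for a restricted family of discontiguous structures. Other systems merge spans in a second stage (Wang and Lu, 2019), use transitions (Dai et al., 2020), or search for cliques (Wang et al., 2021). These do not normalize globally over entity sets by dynamic programming.

Several of our tools come from data structures. Assigning an interval to the first midpoint it contains is the idea of the interval tree (Edelsbrunner, 1980). Giving tree vertices intervals of rounded length comes from ancestry labeling (Fraigniaud and Korman, 2010; Dahlgaard et al., 2015), and our harmonic sums follow the labeling lower bound of Alstrup et al. (2005). Our setting adds requirements on both sides. The construction needs few edges and exactly one derivation per tree. The lower bounds must allow hypergraphs that change from word to word, or that separate entities before their words differ.

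## 3 Models

### 3.1 Mention Hypergraphs

An *entity* is a nonempty subset of the words $\{1,\dots,n\}$. Its *components* are its maximal runs of consecutive words, and it *spans* every word from its first to its last. A *combination* is a set of entities, and its *depth* is the largest number of its entities that span one word. We use a single entity type, since several types can be handled by disjoint copies. Logarithms are to base 2.

A *mention hypergraph* is a finite acyclic directed hypergraph with a root, from which all nodes are reachable, and a leaf $\mathbf X$. An edge has one parent and one or more children, and every node except $\mathbf X$ is the parent of some edge. The *size* is the number of edge–child pairs.

Some nodes are *word nodes*, which have a position and a label, $\mathbf B$ (in a component) or $\mathbf O$ (in a gap). The others are *auxiliary*. If a path from the root to $\mathbf X$ contains word nodes, their positions must be consecutive and increasing, and the first and last must have label $\mathbf B$. The path then *spells* the entity formed by its $\mathbf B$-positions.

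A *derivation* is a tree obtained from the root by choosing an edge at every occurrence of a node other than $\mathbf X$. It spells the combination of the entities on its paths. Derivations are the objects over which the inside algorithm sums. A hypergraph is *faithful* if:

- **(F1)** no node other than $\mathbf X$ occurs twice in a derivation;
- **(F2)** no two paths of a derivation spell the same entity;
- **(F3)** no two derivations spell the same combination.

It *covers* a family of combinations if each of them is spelled by a derivation. It may represent other combinations as well.

SHARED and SPLIT violate (F1). Using $m$ independent copies of a single-entity model violates (F2) and (F3). The segmental hypergraph is faithful.

### 3.2 The INTERVAL Model

The idea is to store a combination as a prefix tree and give different branches disjoint intervals of addresses. A node then remembers its interval in place of its prefix. We first build a hypergraph for one *window* $I$ of consecutive words, with a budget of $m$ entities of at most $k$ components each.

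**States.** For $i\in I$ there are states $\mathbf A^i$ (the entity has not started), $\mathbf B^i$ and $\mathbf O^i$. Each has the following successors, where these exist:

| State | Straight successor | Turning successor |
|---|---|---|
| $\mathbf A^i$ | $\mathbf A^{i+1}$ | $\mathbf B^i$ |
| $\mathbf B^i$ | $\mathbf B^{i+1}$ | $\mathbf O^{i+1}$ |
| $\mathbf O^i$ | $\mathbf O^{i+1}$ | $\mathbf B^{i+1}$ |

The initial state $q_I$ is the first $\mathbf A$-state, and the $\mathbf B$-states are final. Walks from $q_I$ to a final state correspond one-to-one to entities inside $I$. A window may also have an *anchor* $c\in I$. In that case we delete $\mathbf A^i$ for $i>c$ and make $\mathbf B^i$ non-final for $i<c$, which leaves exactly the entities that span $c$.

A *trie from $q$* is the prefix tree of a nonempty set of walks from $q$ to final states, with the ends of the walks marked.

**Weights.** Put $p=\min(2k,\lceil\log 2m\rceil)$ and $M=8m$. For a positive integer $w$, let $g(w)$ be the least $\gamma\in\{1,2,4,\dots\}$ with $w\le2p\gamma$. Then $g(w)-1\le w/p$, and $g(w)$ divides $g(w')$ whenever $w\le w'$.

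To *round* a pair $(a,b)$ of positive integers, round both entries up to multiples of $g(\min(a,b))$. Let $a\oplus b$ be the sum of the rounded entries, so that

$$a\oplus b\le a+b+\tfrac2p\min(a,b).\tag{1}$$

In a trie, a leaf has weight 1, a vertex with one child has the weight of that child, and a vertex with children of weights $a,b$ has weight $a\oplus b$. The weight of the trie is that of its root.

**Lemma 3.1.** *The trie of at most $m$ entities with at most $k$ components each has weight at most $M$.*

*Proof.* Designate one child at each vertex with two children. By (1), the weight is at most the sum over leaves of $(1+2/p)^j$, where $j$ counts the designated vertices on the way to the leaf. Designating the turning children gives $j\le2k-1$. Designating children with at most half of their parent's leaves gives $j\le\log m$. One of the two choices gives $j\le p$ for all leaves, so the weight is at most $e^2m<8m$. ∎

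Call $(a,b)$ *round* if both entries are multiples of $\gamma=g(\min(a,b))$. Its *box* is $(a-\gamma,a]\times(b-\gamma,b]$.

**Lemma 3.2.** *Every pair of positive integers lies in the box of exactly one round pair, namely its rounding.*

*Proof.* The integers $w$ with $g(w)=\gamma$ form $(0,2p]$ if $\gamma=1$ and $(p\gamma,2p\gamma]$ otherwise. This is a union of cells $(j\gamma-\gamma,j\gamma]$. Rounding a pair keeps its minimum in the same cell, so the result is round with the same $\gamma$, and its box contains the pair. Conversely, if a pair lies in the box of a round pair, their minima lie in one such cell. They thus have the same $\gamma$, and the first pair rounds to the second. ∎

**The nodes.** There is a node $(q,x,w)$ for every state $q$ and all integers $x\ge0$, $w\ge1$ such that $x+w\le M$ and $g(w)$ divides $x$. It *owns* the interval $[x,x+w)$. It is a word node, with the position and label of $q$, unless $q$ is an $\mathbf A$-state.

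For each power of two $\gamma\ge2$ dividing $w$, there is also an auxiliary *selector* $(q,x,w)_\gamma$ that owns the same interval. We write $(q,x,w)_1$ for $(q,x,w)$.

**The edges.** A selector has two unary edges, to $(q,x,w)_{\gamma/2}$ and to $(q,x,w-\gamma/2)_{\gamma/2}$. It thus selects each $(q,x,w')$ with $w-\gamma<w'\le w$ in exactly one way. The node $(q,x,w)$ has these edges:

1. An edge to $\mathbf X$, if $q$ is final and $w=1$.
2. An edge to $(q',x,w)$ for each successor $q'$ of $q$.
3. If $q$ has both a straight successor $q_0$ and a turning successor $q_1$, an edge to $\big((q_0,x_0,a)_\gamma,\,(q_1,x_1,b)_\gamma\big)$ for each round pair $(a,b)$ with $a+b=w$. Here $\gamma=g(\min(a,b))$, and $(x_0,x_1)$ is $(x,x+a)$ if $a\ge b$ and $(x+b,x)$ otherwise.

If $q$ is final, each edge of types 2 and 3 has a second copy with $\mathbf X$ as an additional child.

The children in type 3 exist. The larger starts at $x$, and $g(\max(a,b))$ divides $g(w)$, which divides $x$. The smaller starts at $x+\max(a,b)$, which is a multiple of $\gamma$.

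The top node $\mathbf T_I$ has unary edges to $\mathbf X$ and to $(q_I,0,w)$ for $1\le w\le M$. We discard all nodes and edges that occur in no complete derivation from $\mathbf T_I$. For contiguous entities we omit the $\mathbf O$-states.

**The whole sentence.** For at most $m$ entities, we use the sentence as one window without an anchor. Figure 1 is then encoded with the edge $(\mathbf A^1,0,2)\to\big((\mathbf A^2,0,1),(\mathbf B^1,1,1)\big)$, and its entities cross *in* at the distinct nodes $(\mathbf O^4,1,1)$ and $(\mathbf O^4,0,1)$.

For depth at most $d$, we take the sentence as a window anchored at its middle word, and repeat recursively on the words to the left and to the right of the anchor. Every entity belongs to exactly one window, meaning that it lies inside the window and spans its anchor. Each window has its own nodes and budget $d$, or $\min(d,|I|)$ in the contiguous case. The root has one edge, whose children are all the nodes $\mathbf T_I$.

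### 3.3 Interpreting Output Structures

An output is interpreted by listing its paths. No heuristic is needed.

**Theorem 3.3.** *The INTERVAL model is faithful. For entities with at most $k$ components, its first version covers all combinations of at most $m$ entities, and its second covers all combinations of depth at most $d$.*

*Proof.* We claim that complete derivations from $(q,x,w)$ correspond one-to-one to tries from $q$ of weight $w$. Use induction on $q$ in reverse topological order. A one-vertex trie corresponds to an edge of type 1, and a root with one child corresponds to type 2. If the root has two children, Lemma 3.2 gives exactly one round pair whose selectors can select their weights, and the sum of that pair is the weight of the trie. The additional child $\mathbf X$ records whether the root is marked. This proves the claim.

Tries from $q_I$ correspond one-to-one to nonempty combinations of the window, and their marked vertices correspond to the entities. Different windows have different entities. This gives (F2) and (F3).

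Every node below $(q,x,w)$, other than $\mathbf X$, owns a nonempty subinterval of $[x,x+w)$, and the same holds below a selector. Two occurrences of one node cannot lie on a common path, by acyclicity. They would therefore lie below different children of an edge of type 3. These children own disjoint intervals, so this is impossible and (F1) holds.

Coverage follows from Lemma 3.1, since at depth $d$ at most $d$ entities span each anchor. In the contiguous case, tries from $\mathbf B$-states are paths and $a\oplus1=a+1$. The weight is then the number of distinct first words, which is at most $\min(d,|I|)$. ∎

### 3.4 Training

We score edges and train by conditional likelihood, as in earlier mention hypergraphs. By (F1), every derivation is a subgraph whose edges are scored once. By (F3), the inside algorithm counts every represented combination once. The normalization term is therefore exact. It ranges over all represented combinations, including some that exceed the budget.

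Any represented combination is the unique best output for suitable edge scores: give its edges score 0 and all others $-1$. The inside, outside and Viterbi algorithms each use a number of operations linear in the size.

**Theorem 3.4.** *The first version has size $O(p^2nm\log 2m)$. The second has size $O(p^2d\log 2d\cdot n\log 2n)$, with $p$ defined for $m=d$. For contiguous entities and $d\le n$, the sizes are $O(nm)$ and $O(dn\log(2n/d))$.*

*Proof.* Fix a state, and let $P$ be the number of allowed pairs $(x,w)$. For each of the at most $1+\log M$ values $\gamma=g(w)$, there are at most $2p\gamma$ choices of $w$ and $M/\gamma$ choices of $x$. Hence $P\le2pM(1+\log M)$.

For fixed $x$, the allowed $w$ form an initial segment of the positive integers. So at most $P/\gamma$ pairs have $w$ divisible by $\gamma$, and there are at most $P$ selectors.

An edge of type 3 with a given $\gamma$ has at most $P/\gamma$ choices for $(x,\max(a,b))$, at most $2p$ for $\min(a,b)$, two for their order, and two for the child $\mathbf X$. Summing over powers of two gives at most $16pP$ such edges. A window thus has size $O(|I|\,p^2m\log2m)$.

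In the contiguous case, only nodes $(\mathbf A^i,0,w)$ and $(\mathbf B^i,x,1)$ survive below $\mathbf T_I$. Each has $O(1)$ edges, so a window has size $O(|I|\,m)$.

The windows at recursion level $j$ are disjoint and have length at most $n/2^j$. There are at most $\log 2n$ levels, and $\sum_j n\min(d,n/2^j)=O(dn\log(2n/d))$. ∎

For fixed $k$ we have $p=O(1)$, which gives the upper bounds in Table 1. Removing the limit on components costs a factor $O(\log^2 2m)$ or $O(\log^2 2d)$.

## 4 Model Size

We now ask how much smaller any faithful model could be. We count word nodes, whose number is at most the size, and write $V_i$ for the word nodes at position $i$. Every node is regarded as reachable from itself. Two distinct nodes of a derivation are *unrelated* if neither is an ancestor of the other.

**Lemma 4.1.** *In a faithful hypergraph, no node except $\mathbf X$ is reachable from both of two unrelated nodes of a derivation.*

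*Proof.* Otherwise we could replace both subtrees by subtrees containing that node, violating (F1). ∎

Distinct word nodes at one position of a derivation are unrelated. So are word nodes on the paths of two entities with different first words, since otherwise the paths would share their first word node.

The *height* of a word node is the largest number of word nodes on a path of the hypergraph that starts there. Along such a path the heights decrease by exactly one. A node of height $h$ therefore reaches nodes of all heights $1,\dots,h$.

### 4.1 The Cost of Unbounded Length

**Theorem 4.2.** *Let $1\le d\le n$. A faithful mention hypergraph that covers all combinations of contiguous entities of depth at most $d$ has at least*

$$\sum_{r=1}^n\min(1,d/r)\,(n-r+1)=\Omega\big(dn\log(2n/d)\big)$$

*word nodes.*

*Proof.* Fix $r$. Take the entities $[s,s+r-1]$ with $1\le s\le n-r+1$ and $(s-1)\bmod r<d$. They have depth at most $d$, and there are at least $\min(1,d/r)(n-r+1)$ of them. In their derivation, their first word nodes are pairwise unrelated and have height at least $r$. By Lemma 4.1, these reach distinct nodes of height exactly $r$. Now sum over $r$.

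The terms with $r\le\lceil n/2\rceil$ already total at least $\frac n4\sum_{r\le n}\min(1,d/r)$, which gives the estimate. ∎

At $d=n$ the sum is $n(n+1)/2$, exactly the number of word nodes in the segmental hypergraph. For at most $m$ contiguous entities, the entities $[s,n]$ with $s\le m$ need at least $m(n-m+1)$ word nodes. This completes the contiguous column of Table 1.

### 4.2 The Cost of Gaps

With gaps, a group of entities can share a prefix and then separate one at a time, while all of them remain unfinished. The next lemma forces a hypergraph to follow this pattern.

Fix a faithful mention hypergraph, positions $z<y$, and sets $U_i\subseteq V_i$ of at most $W$ nodes each. For $i<z$, the *scope* $\sigma(v)$ of $v\in U_i$ is the set of nodes of $U_z$ reachable from $v$. Let $F_i$ be the family of nonempty scopes of nodes in $U_i$. There are at most $2^{2^W}$ possible families. For $s\le t<z$, let $e(s,t)$ be the two-component entity $[s,t]\cup\{y\}$. A *chain* is a strictly decreasing sequence of sets.

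**Lemma 4.3.** *There is a number $N=N(W,m)$ with the following property. Let $Y$ be a set of $N$ positions before $z$ that have the same family $F$. For each $1\le\ell\le m$, there is a combination $S_\ell$ of at most $m$ entities $e(s,t)$, with $s,t\in Y$, such that the following holds.*

*Suppose a derivation spells a superset of $S_\ell$, and the paths of $S_\ell$ pass through $U_i$ for every $i\in Y\cup\{z\}$. Then these paths contain $\lfloor m/\ell\rfloor$ pairwise unrelated nodes, each of whose scopes begins a chain of $\ell$ members of $F$.*

*Proof.* Color a pair $i<t$ in $Y$ by the set of $v\in U_i$ from which some path to $\mathbf X$ has exactly $(i,t]\cup\{y\}$ as its later $\mathbf B$-positions. For each $i$ there are at most $2^W$ colors. As in the proof of Ramsey's theorem, repeatedly select the first remaining position and keep its largest color class. For $N$ large enough, this yields $i_1<\dots<i_{3m}$ such that the color of $(i_a,i_b)$ depends only on $a$.

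Let $S_\ell$ consist of the entities

$$e_{j,t}=e(i_j,i_{m+2t}),\qquad 1\le j\le\lfloor m/\ell\rfloor,\quad 1\le t\le\ell.$$

Let $u_{j,t}$ be the $\mathbf B$-node at position $i_{m+2t-1}$ on the path of $e_{j,t}$.

Take $t<\ell$. The entities $e_{j,t}$ and $e_{j,t+1}$ agree up to the position of $u_{j,t}$. By the choice of colors, $u_{j,t}$ also has a continuation that completes $e_{j,t+1}$. If the path of $e_{j,t+1}$ avoided $u_{j,t}$, using this continuation would spell $e_{j,t+1}$ twice, against (F2). Hence $u_{j,t+1}$ is a descendant of $u_{j,t}$, and $\sigma(u_{j,t+1})\subseteq\sigma(u_{j,t})$.

The inclusion is strict. At position $i_{m+2t+1}$, the path of $e_{j,t}$ is on an $\mathbf O$-node, which is unrelated to $u_{j,t+1}$. It later visits a node of $U_z$, and by Lemma 4.1 that node is outside $\sigma(u_{j,t+1})$.

All these scopes are nonempty, so they belong to $F$. The nodes $u_{j,1}$ are pairwise unrelated because their entities have different first words. ∎

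**Theorem 4.4.** *Suppose a faithful mention hypergraph covers all combinations of at most $m$ entities with at most two components. Then*

$$|V_i|\ge\sum_{\ell=1}^m\lfloor m/\ell\rfloor=\Omega(m\log2m)$$

*for all positions $i$, with a number of exceptions bounded in terms of $m$ alone.*

*Proof.* Let $W$ be the sum, and consider the positions $i<n$ with $|V_i|<W$. Put $U_i=V_i$ at these positions and $U_i=\emptyset$ elsewhere. Suppose there are more than $N(W,m)\,2^{2^W}$ of them. Let $z$ be the last and let $y=n$. Then $N(W,m)$ of the others share a family $F$, and $|F|<W$.

The *rank* of a member of $F$ is the largest number of members in a chain of $F$ that begins with it. For each $\ell$, Lemmas 4.3 and 4.1 give $\lfloor m/\ell\rfloor$ disjoint members of rank at least $\ell$. Each contains a member of rank exactly $\ell$, and these are distinct because they are nonempty and disjoint. Summing over $\ell$ gives $|F|\ge W$, a contradiction. ∎

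Together with Theorem 3.4, this says that on long sentences the first gap costs a factor $\Theta(\log 2m)$, and any fixed number of further gaps costs only a constant factor.

### 4.3 Combining the Two Costs

A model might try to use the same nodes for groups of entities of many different lengths. This saves little.

**Theorem 4.5.** *Let $d\ge4$ and let $n$ be sufficiently large in terms of $d$. A faithful mention hypergraph that covers all combinations of depth at most $d$, of entities with at most two components, has*

$$\Omega\Big(\frac{d\log d}{\log\log d}\;n\log n\Big)$$

*word nodes. The implied constant is absolute.*

*Proof.* Theorem 4.2 handles $d<20$, so let $d\ge20$. Put $\alpha=d\log d$. We may assume that there are at most $\alpha n\log n$ word nodes. Let $C$ be the least positive integer with $2^C-1\ge500C\alpha$, and put

$$W=\lceil1000C\alpha\rceil,\qquad J=\lceil40W/d\rceil.$$

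Then $C=O(\log d)$ and $J=O(\log^2d)$.

Call two nodes of $V_i$ *$r$-equivalent* if they reach the same, possibly empty, set of nodes at position $i+r$. Let $E_r(i)\le|V_i|$ be the number of classes. Paths visit consecutive positions, so classes can only merge as $r$ grows. We will show that

$$\sum_i\big(E_L(i)-E_{8JL}(i)\big)=\Omega(nd\log d)\tag{2}$$

for $\Omega(\log n)$ powers of two $L$. Among them we can choose $\Omega(\log n/\log 8J)$ whose successive ratios are at least $8J$. Their left-hand sides sum to at most $\sum_i|V_i|$, which proves the theorem.

*Choosing a scale.* A word node is *local* for $L$ if its height lies in $[L,2^CL)$. A node is local for at most $C$ powers of two. Hence at least $\frac18\log n$ of the powers of two in $[n^{1/2},n^{3/4}]$ have at most $10C\alpha n$ local nodes. Fix such an $L$.

A position $i$ is *thin* if it has at most $W$ local nodes. In that case let $U_i$ consist of them, and otherwise let $U_i=\emptyset$. At most $n/100$ positions are not thin.

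Take $Q=\lfloor n/(4L)\rfloor\ge n/(5L)$ consecutive blocks of $4L$ words. A block is *usable* if at most $L/2$ of its positions are not thin. At most $n/(50L)\le Q/10$ blocks are unusable.

*Choosing a family in each block.* In a usable block, let $y$ be the last word and let $z$ be a thin position in the third quarter. Call a thin position in the first quarter *regular* if its family $F_i$ occurs at $N(W,d)$ or more such positions. Since $n$ is large, the block has at least $L/4$ regular positions.

Group the blocks into runs of $J$ consecutive blocks, the last possibly shorter. There are at most $2Q/J$ runs. Within a run, let $z^*$ be the position $z$ of its last usable block. For a scope $S$ in this run, let $\pi(S)$ be the set of nodes of $U_{z^*}$ reachable from $S$. Define

$$\kappa(F)=|F|-|\{\pi(S):S\in F\}|.$$

For a regular position $i$ we have

$$E_L(i)-E_{8JL}(i)\ge\kappa(F_i).\tag{3}$$

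Indeed, nodes of $U_i$ with different scopes are not $L$-equivalent, since $z>i+L$. A path from $v\in U_i$ to position $i+8JL$ crosses $z$ and $z^*$ at nodes whose heights exceed $L$ and are at most that of $v$. These nodes are local, so $\pi(\sigma(v))$ determines the $8JL$-class of $v$. Thus $|F_i|$ distinct $L$-classes merge into at most $|F_i|-\kappa(F_i)$ classes, proving (3).

In each usable block $b$, let $F^b$ minimize $\kappa$ among the families of regular positions, and fix $N(W,d)$ regular positions with this family. By (3), the left side of (2) is at least $\frac L4\sum_b\kappa(F^b)$. It remains to show that $\sum_b\kappa(F^b)=\Omega(Qd\log d)$.

*Finding chains.* Fix an integer $1\le t\le d/20$ and put $\ell=20t$. Take the combination $S_\ell$ of Lemma 4.3, with $m=d$, in every usable block. Their union has depth at most $d$, so it has a derivation.

In the first three quarters of a block, the nodes on these paths have height greater than $L$. Call the block *spoiled* if one of its paths contains a node of height at least $2^CL$. Such a node reaches at least $(2^C-1)L$ local nodes, and by Lemma 4.1 different blocks reach different ones. The number of spoiled blocks is therefore at most

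$$\frac{10C\alpha n}{(2^C-1)L}\le\frac Q{10}.$$

Lemma 4.3 applies in each of the at least $4Q/5$ usable, unspoiled blocks. There it gives chains with $\lfloor d/\ell\rfloor(\ell-1)\ge d/4$ steps in all, for a total of at least $Qd/5$ steps.

Call a step $S\supsetneq S'$ *silent* if $\pi(S)=\pi(S')$. Within a run, the first members of the chains have disjoint images under $\pi$, by Lemma 4.1. A step that is not silent loses a node of $U_{z^*}$, so a run has at most $W$ such steps. All runs together have at most $2QW/J\le Qd/20$.

There are at most $Qd/\ell$ chains, so those with fewer than $t$ silent steps account for at most $Qd/20$ silent steps. The others account for at least $Qd/10$. Hence at least $Qd/(10\ell)=Qd/(200t)$ chains have $t$ or more silent steps.

*Counting.* For $S\in F^b$, let $\rho(S)$ be the largest number of silent steps in a chain of $F^b$ that begins with $S$. For each chain just found, choose an inclusion-minimal $S\in F^b$ that is contained in its first member and has $\rho(S)\ge t$. By minimality, an optimal chain from $S$ begins with a silent step, and $\rho(S)=t$.

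So $S$ has a proper subset in $F^b$ with the same image under $\pi$. At most $\kappa(F^b)$ members have this property, since every fiber of $\pi$ has a minimal member. Within a block, the sets chosen for one $t$ are nonempty and disjoint, and sets chosen for different $t$ have different $\rho$. Therefore

$$\sum_b\kappa(F^b)\ge\sum_{t\le d/20}\frac{Qd}{200t}=\Omega(Qd\log d).\qquad∎$$

### 4.4 Paths with Several Entities

A BIO tagger covers contiguous entities of depth one in linear size. It escapes Theorem 4.2 because its path continues after an entity ends. This freedom no longer gives linear size at depth two.

In a *chained hypergraph*, word nodes on a path still have consecutive positions, but some auxiliary nodes are opening or closing brackets. These form successive pairs along every path from the root to $\mathbf X$. The *stretch* from an opening bracket to the next closing bracket spells an entity as before, and word nodes outside stretches spell nothing. Condition (F2) now refers to stretches. This class contains the trellis of valid BIO sequences, and Lemma 4.1 holds for it with the same proof.

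**Theorem 4.6.** *A faithful chained hypergraph that covers all combinations of contiguous entities of depth at most two has $\Omega(n\log n)$ word nodes.*

*Proof.* Assume there are at most $\frac18n\log n$ word nodes. Then at least $n/2$ positions $y$ have $|V_y|\le\frac14\log n$. Fix an integer $r$ with $n^{1/4}<r\le n/8$. Greedily choose at least $n/(8r)$ such positions $y\le n-2r$, at mutual distances of at least $2r$.

For each chosen $y$, consider the $r$ entities $[s,y+2r]$ with $y<s\le y+r$. Classify each by the set of nodes of $V_y$ from which some path contains a whole stretch spelling it. There are at most $n^{1/4}<r$ classes, so two entities $e,e'$ share a class. These pairs together have depth two. In their derivation, mark the nodes $u,u'$ of each pair at position $y+r$. The two nodes are distinct, since the entities start at different words, and both have height greater than $r$.

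Together, $u$ and $u'$ have at most one ancestor in $V_y$. If they had distinct ancestors $v$ and $v'$ there, then $v'$ could be re-expanded to spell $e$ a second time, against (F2).

Add the pairs of marks from left to right, counting marked nodes with no marked descendant. A new pair adds two such nodes. Its earlier marked ancestors all lie above its single ancestor in $V_y$, if it has one, so at most one of them stops being counted. We end with at least $n/(8r)$ pairwise unrelated nodes of height greater than $r$. By Lemma 4.1, at least that many nodes have height exactly $r$. Summing over $r$ gives $\Omega(n\log n)$. ∎

The INTERVAL model, with brackets inserted, attains this bound.

## 5 Conclusions and Future Work

Ambiguity and spurious structures can both be removed from hypergraphs for discontiguous entities at a modest cost. For a bounded number of entities the size stays linear in the sentence length. For bounded depth it becomes $\Theta(n\log n)$, and no faithful mention hypergraph does better.

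Some questions remain. The factor $\log\log d$ in Table 1 is open, as is the exact power of the logarithm when the number of components is unbounded. Theorems 4.4 and 4.5 are informative only for very long sentences, whereas Theorem 4.2 applies at every length. The lower bounds do not cover semi-Markov edges that skip words, or encodings whose entities are not read along paths. We have run no experiments, so the effect of the model on recognition accuracy is untested.
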